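\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\renewcommand{\baselinestretch}{1.15}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{conditionL}{Condition L}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{PEARL Revisited: A Short Proof of Asymptotic Optimality}
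\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PEARL method of Li, Gong and Zhang averages predictors built on different learned representations, with weights chosen by cross-validation under a surrogate loss. Its main theorem states that the resulting risk, measured in the original loss, is asymptotically that of the best convex combination. This paper gives a short, self-contained proof of a corrected form of the theorem. A comparison of two points of the weight simplex does the work usually done by stochastic equicontinuity, or by symmetrization and contraction, and one of the six original assumptions becomes unnecessary. A correction cannot be avoided: we show that the printed statement is false for the zero-one loss with the hinge surrogate. For a fixed distribution and candidate set, the only missing hypothesis is a lower bound on the oracle risk. It holds automatically when the two losses coincide, and for every continuous loss with positive limiting risk. The same proof covers changing distributions and growing candidate sets under an explicit rate condition, and further examples show that such a condition is needed.
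\end{abstract}

\textit{Running title}: PEARL Revisited

\section{Introduction}\label{sec:intro}

Different representations of the same data retain different information, so it is natural to combine the predictors built on them. Choosing the combination by cross-validation is known as stacking \citep{wolpert1992,breiman1996}, super learning \citep{vdl2007}, or jackknife model averaging \citep{hansen2012}. In frequentist model averaging, the usual guarantee is asymptotic optimality: the risk at the estimated weights, divided by the risk at the best weights, tends to one \citep{hansen2007}. \citet{li2025}, henceforth LGZ, state this guarantee in their Theorem~1 for performance-enhanced aggregated representation learning (PEARL). There the weights are fitted with a surrogate loss $V$ and judged with another loss $L$.

The main work in such a theorem is to control an empirical risk at data-dependent weights. The closest results for general losses do this in two ways. For a fixed number of candidates, \citet{yu2025} use the stochastic equicontinuity theory of \citet{newey1991}, which rests on finite coverings. They impose a further equicontinuity assumption to allow a vanishing risk. \citet{wan2025} obtain a rate through symmetrization and Rademacher complexity. For vector outputs, as in multiclass classification, the standard completion of that route is the vector contraction inequality of \citet{maurer2016}, which in turn uses a Khintchine inequality. LGZ defer their own proof to a supplement that is not part of the arXiv text. We have not seen it, and we use none of their results.

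In this paper, we replace these tools by one observation. If a function $A$ is largest at $\bu$, then for every vector $\zeta$ and every point $\bw$,
\begin{align}\label{eq:two}
\max_{\bv}\{A(\bv)+\zeta^{T}(\bv-\bu)\}\ \ge\ A(\bw)+\{\zeta^{T}(\bw-\bu)\}_+ ,
\end{align}
where $a_+=\max(a,0)$. Indeed, take $\bv=\bw$ if the inner product on the right is positive, and $\bv=\bu$ otherwise. Averaging \eqref{eq:two} over the signed coordinate directions lets us exchange each centered loss for a linear function of the weights, and a variance calculation then gives a root-$n$ bound. The proof needs no covering, ghost sample, Khintchine inequality or concentration inequality. It does not condition on folds or assume that the loss is convex.

Exchanging summands one at a time is an old idea. We borrow it from the proofs of the contraction principle by \citet{ledoux1991}, \citet{meir2003} and \citet{maurer2016}, the last being the closest to our argument. The simplification comes from anchoring the comparison at a maximizer of the other summands, which makes it apply to centered summands directly. For sums with centered scalar coefficients, \citet{khribch2026} also bypass symmetrization, using convex order.

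Theorem~1 of LGZ cannot be proved exactly as printed, because it is false. Its assumptions bound the $L$-risk from above, but they do not bound the denominator of the risk ratio from below. We therefore establish two results. First, for a fixed distribution and candidate set, five of the six original assumptions imply that the risk of PEARL is asymptotically at most the best limiting risk. Second, the risk ratio tends to one once the missing lower bound is supplied. That bound is necessary and sufficient for both terms of the ratio to be equivalent to the best limiting risk. Both results extend to distributions and candidate sets that change with the sample size, under rate conditions.

Section~\ref{sec:method} recalls the method. Section~\ref{sec:theory} states the assumptions and results. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:summary} concludes. Appendix~\ref{app} contains the proofs.

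\section{Method}\label{sec:method}

Let $(x_i,y_i)$, $1\le i\le n$, and a test point $(x,y)$ be independent and identically distributed. An independent unlabeled sample $x_1',\dots,x_N'$ is also available. The losses $L$ and $V$ are nonnegative, predictions lie in a Euclidean space with norm $\|\cdot\|$, and all functions and estimators are measurable. Limits are taken as $N,n\to\infty$.

\subsection{Representation Learning Process}

For $1\le m\le M$, the representation $\widehat f_m$ minimizes $\sum_{i=1}^N U_m(f(x_i'))$ over a class $\mathcal F$, and $f_m^*$ minimizes $\E U_m(f(x))$. A fixed rule, such as concatenation, turns the outputs of the $\widehat f_m$ into $J$ candidate representations $\widehat z_{[j]}$. Applied to the $f_m^*$, it gives $z^*_{[j]}$.

\subsection{Downstream Task Analysis}

A function $\widehat g_j$ in a class $\mathcal G$ is fitted to the labeled data on the $j$-th candidate representation, and $g_j^*$ minimizes $\E L(y,g(z^*_{[j]}))$ over $\mathcal G$. Write $\widehat h_j(x)=\widehat g_j(\widehat z_{[j]})$ and $h_j^*(x)=g_j^*(z^*_{[j]})$. For $\bw$ in the simplex $\W=\{\bw\in[0,1]^J:\sum_j w_j=1\}$, put
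\[
\widehat h(x,\bw)=\sum_{j=1}^J w_j\widehat h_j(x),\qquad h^*(x,\bw)=\sum_{j=1}^J w_jh_j^*(x).
\]

\subsection{Weight Choice Criterion}

Let $\widetilde y_{i,[j]}$ be the prediction at $x_i$ of the $j$-th candidate, refitted without the fold containing $i$. The PEARL weight $\hw$ is any minimizer over $\W$ of
\[
\CV(\bw)=\frac1n\sum_{i=1}^n V(y_i,\widetilde y_i(\bw)),\qquad \widetilde y_i(\bw)=\sum_{j=1}^J w_j\widetilde y_{i,[j]}.
\]

\section{Theoretical Results}\label{sec:theory}

Define the risk, the limiting risk and its infimum by
\[
R_L(\bw)=\E L(y,\widehat h(x,\bw)),\qquad R_L^*(\bw)=\E L(y,h^*(x,\bw)),\qquad \xi_L=\inf_{\bw\in\W}R_L^*(\bw),
\]
and define $R_V$, $R_V^*$ and $\xi_V$ likewise. The random variable $R_L(\hw)$ is the function $R_L$ evaluated at $\hw$. As in LGZ, $\bw^*$ denotes a minimizer of $R_L^*$.

We say that the population is \emph{fixed} if $J$, the losses, the law of $(x,y)$ and the functions $h_j^*$ do not depend on $(N,n)$. The six assumptions below are those of LGZ, with their numbering. The constants in them do not depend on $(N,n)$.

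\begin{assumption}\label{a1}
There are $\mu,c_1,\epsilon_0>0$ such that, for all $\bw\in\W$ and $0<\epsilon\le\epsilon_0$,
\[
R_V(\bw)-R_V^*(\bw^*)\le\epsilon\quad\Longrightarrow\quad R_L(\bw)-\xi_L\le c_1\epsilon^\mu .
\]
\end{assumption}

Assumption~\ref{a1} is a calibration condition of the kind studied by \citet{bartlett2006}. Note that its conclusion is only an upper bound on $R_L$.

\begin{assumption}\label{a2}
Let $\Delta_i(\bw)=V(y_i,\widetilde y_i(\bw))-V(y_i,h^*(x_i,\bw))$. There are $\kappa,c_2>0$ such that $\E\Delta_i(\bw)\le\epsilon$ implies $\var\{\Delta_i(\bw)\}\le c_2\epsilon^\kappa$, for all $i$, all $\bw\in\W$ and all small $\epsilon>0$.
\end{assumption}

Our proofs do not use Assumption~\ref{a2}. We record it so that the counterexamples can be checked against the full list.

\begin{assumption}\label{a3}
$\var\{V(y,h^*(x,\bw))\}\le c_3$ for all $\bw\in\W$.
\end{assumption}

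\begin{assumption}\label{a4}
$|V(y,t)-V(y,t')|\le K(y)\|t-t'\|$ for all predictions $t,t'$, where $\E K(y)^2\le c_4^2$.
\end{assumption}

\begin{assumption}\label{a5}
There is a sequence $\alpha=\alpha_{N,n}>0$ such that, for all $i$ and $j$,
\[
\E\|\widehat h_j(x)-h_j^*(x)\|^2\le c_5^2\alpha^2,\qquad \E\|\widetilde y_{i,[j]}-h_j^*(x_i)\|^2\le c_5^2\alpha^2 .
\]
\end{assumption}

Assumptions~\ref{a3}--\ref{a5} alone give a finite-sample bound. They place no moment condition on the $h_j^*$, so the bound involves a truncation level $t\in(0,\infty]$. Put
\begin{gather*}
\delta=c_4c_5\sqrt J\,\alpha,\qquad \ell=K(y)\max_j\|h_j^*(x)-h_1^*(x)\|,\\
p_t=\Pp(\ell>t),\qquad b_t^2=\E(\ell^2\ind\{\ell\le t\}).
\end{gather*}

\begin{proposition}\label{prop:oracle}
Under Assumptions~\ref{a3}--\ref{a5}, for every $t\in(0,\infty]$,
\begin{align}\label{eq:oracle}
(1-p_t)\,\E R_V^*(\hw)\ \le\ \xi_V+2\delta+\frac{4Jb_t}{\sqrt n}+\sqrt{c_3p_t}.
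\end{align}
\end{proposition}

\subsection{Asymptotic Optimality}

\begin{assumption}\label{a6}
$\xi_L/\xi_V=O(1)$ and $\max\{\alpha^{\kappa/2}n^{-1/2},\alpha^\kappa,\alpha^\mu\}/\xi_V\to0$, where $\xi_V>0$.
\end{assumption}

Theorem~1 of LGZ asserts that Assumptions~\ref{a1}--\ref{a6} imply
\begin{align}\label{eq:opt}
\frac{R_L(\hw)}{\inf_{\bw\in\W}R_L(\bw)}\xrightarrow{p}1 .
\end{align}
Example~\ref{ex:ties} disproves this, even for a fixed population. The missing hypothesis is the following.

\begin{conditionL}
$\xi_L>0$ and $\inf_{\bw\in\W}R_L(\bw)\ge\{1-o(1)\}\xi_L$.
\end{conditionL}

Condition~L says that the estimation errors of the candidates cannot lower the best risk by a nonvanishing fraction. It involves neither the surrogate loss nor the estimated weights.

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{a1} and \ref{a3}--\ref{a5} hold.
\begin{enumerate}
\item[(i)] If the population is fixed and Assumption~\ref{a6} holds, then $R_L(\hw)\le\xi_L+o_p(1)$. If Condition~L also holds, then so does \eqref{eq:opt}.
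\item[(ii)] Whether or not the population is fixed, if $r=\sqrt J\,\alpha+Jb_\infty n^{-1/2}\to0$, then $R_L(\hw)\le\xi_L+O_p(r^\mu)$. If also $r^\mu=o(\xi_L)$ and Condition~L holds, then so does \eqref{eq:opt}.
\end{enumerate}
\end{theorem}

Part (ii) allows $J\to\infty$ and $\xi_L\to0$. Its rate conditions follow from Assumption~\ref{a6} in the usual situation where $J$ and $b_\infty$ are bounded, $\alpha$ tends to zero no faster than $n^{-1/2}$, and $\xi_L$ and $\xi_V$ have the same order. Example~\ref{ex:vary} shows that the term $Jb_\infty n^{-1/2}$ cannot be dropped in general.

Condition~L is sharp in the following sense. Given $\xi_L>0$ and the other hypotheses of either part, it holds if and only if both \eqref{eq:opt} and $R_L(\hw)/\xi_L\xrightarrow{p}1$ hold. Indeed, Condition~L and the theorem give
\[
\{1-o(1)\}\xi_L\le\inf_\W R_L\le R_L(\hw)\le\{1+o_p(1)\}\xi_L ,
\]
and conversely the two limits give $\inf_\W R_L/\xi_L\to1$. The condition is also easy to verify.

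\begin{proposition}\label{prop:L}
Let Assumption~\ref{a5} hold and let $\xi_L>0$. Each of the following implies Condition~L:
\begin{enumerate}
\item[(a)] the population is fixed, $\alpha\to0$, and for each $\bw\in\W$ the function $L(y,\cdot)$ is almost surely lower semicontinuous at $h^*(x,\bw)$;
\item[(b)] $h^*(\cdot,\bw^*)$ minimizes the $L$-risk among all measurable predictors;
\item[(c)] Assumption~\ref{a4} holds with $L$ in place of $V$, and $\alpha=o(\xi_L)$.
\end{enumerate}
\end{proposition}

For a fixed population, the theorem of LGZ therefore holds with no added hypothesis when $L=V$. When $\xi_L>0$, it also holds for every continuous $L$, and for the zero-one loss if each limiting score $h^*(x,\bw)$ produces a tie with probability zero.

\subsection{Weight Consistency}

The same bound gives weight consistency. Let $m(x)=\E(y\mid x)$, and let $\mathcal D$ be the set of $j$ with $h_j^*(x)=m(x)$ almost surely. Suppose that neither $\mathcal D$ nor its complement is empty. Put $\widehat\tau=\sum_{j\in\mathcal D}\widehat w_j$ and $d(\bw)=\E\|h^*(x,\bw)-m(x)\|^2$, and let $\eta$ be the infimum of $d$ over the weights that vanish on $\mathcal D$.

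\begin{theorem}\label{thm:weight}
Let the population be fixed, let Assumptions~\ref{a3}--\ref{a5} hold with $\alpha\to0$, and let $\eta>0$. If, for some $c_6>0$,
\begin{align}\label{eq:curv}
R_V^*(\bw)-\E V(y,m(x))\ge c_6\,d(\bw)\quad\text{for all }\bw\in\W,
\end{align}
then $\widehat\tau\xrightarrow{p}1$.
\end{theorem}

The corresponding Assumption~7 of LGZ bounds the total risk $R_V^*(\bw)$ from below. Example~\ref{ex:const} shows that this is not enough, which is why \eqref{eq:curv} bounds the excess risk.

\section{Examples}\label{sec:examples}

This section shows that the corrections are needed. For $y\in\{-1,1\}$, the zero-one loss is $\ind\{y\ne\sgn(t)\}$ with $\sgn(0)=1$, and the hinge loss is $(1-yt)_+$. In every example, the candidates are the $M$ representations themselves.

\subsection{Fixed Populations}

\begin{example}[The printed theorem fails]\label{ex:ties}
Let $L$ be the zero-one loss and $V$ the hinge loss. Let $y$ be a uniform sign and $x=ya$, where $a$ is independent of $y$ and equals $1$ or $-4$ with probabilities $2/3$ and $1/3$. Then $\E x=0$, $\E x^2=6$ and $\E(yx)=-2/3$. The unlabeled sample consists of independent copies of $x$. Take $J=2$ and
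\[
\mathcal F=\{x\mapsto\theta x:0\le\theta\le1/4\},\quad U_1(z)=z^2,\quad U_2(z)=(z-1)^2,\quad \mathcal G=\{z\mapsto z\}.
\]
Then $h_1^*=h_2^*=\widehat h_1=0$ and $\widehat h_2(x)=\widehat\theta x$, where $\widehat\theta$ is the point of $[0,1/4]$ nearest to $\sum_i x_i'/\sum_i (x_i')^2$. Refitting on folds changes nothing. Since $(x_i')^2\ge1$, we have $\E\widehat\theta^2\le6/N$. By the central limit theorem, $\pi_N=\Pp(\widehat\theta>0)\to1/2$. As $|\widehat\theta x|\le1$, direct calculation gives
\[
\xi_L=\frac12,\quad \xi_V=1,\quad R_L(\bw)=\frac12-\frac{\pi_N}{6}\ind\{w_2>0\},\quad
\CV(\bw)=1-\frac{w_2\widehat\theta}{n}\sum_{i=1}^n y_ix_i .
\]

Assumption~\ref{a1} holds because $R_L\le\xi_L$. Assumption~\ref{a2} holds with $\kappa=1$, because $\Delta_i(\bw)=-w_2\widehat\theta y_ix_i$ satisfies
\[
\E\Delta_i(\bw)^2=6w_2^2\,\E\widehat\theta^2\le\tfrac32w_2\,\E\widehat\theta=\tfrac94\,\E\Delta_i(\bw).
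\]
Assumptions~\ref{a3}--\ref{a6} hold with $K=1$ and $\alpha=N^{-1/2}$.

The event $\{\widehat\theta>0,\ \sum_iy_ix_i<0\}$ has probability tending to $1/2$. On it, the unique minimizer of $\CV$ has $\widehat w_2=0$, so the ratio in \eqref{eq:opt} equals $(1-\pi_N/3)^{-1}$, which tends to $6/5$. Hence \eqref{eq:opt} fails.
\end{example}

The remaining examples use prescribed real functions $h_j$ as both the fitted and the limiting candidates. They arise from Section~\ref{sec:method} by taking $\mathcal F=\{x\mapsto(j,h_j(x)):1\le j\le J\}$, $U_j(z)=|z_1-j|$ and $\mathcal G=\{z\mapsto z_2\}$. Assumptions~\ref{a2} and \ref{a5} then hold with $\kappa=1$ and $\alpha=n^{-2}$. In each example, either $R_L$ is constant or $L=V$, so Assumption~\ref{a1} holds with $\mu=1$. Moreover, $V$ is $1$-Lipschitz, $V(y,h^*(x,\bw))\le2$ and $\xi_V\ge1/n$ for $n\ge4$. Thus all six assumptions hold.

\begin{example}[Constant candidates]\label{ex:const}
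Let $L$ be the zero-one loss and $V$ the hinge loss. Let $x$ be constant, $h_1=1/2$ and $h_2=3/4$.
\begin{enumerate}
\item If $y=1$ always, then $\xi_V=1/4$ and $R_L=0$, so the ratio in \eqref{eq:opt} is undefined. Positivity of $\xi_L$ does not follow from the assumptions.
\item If $\Pp(y=1)=3/4$, then $\mathcal D=\{1\}$, $\eta=1/16$ and $R_V^*\ge5/8\ge d$. Thus the lower bound on the total risk and the separation condition (Assumptions~7 and 8 of LGZ) hold. Yet $\widehat w_2=1$ whenever $\sum_iy_i>0$, so $\widehat\tau\xrightarrow{p}0$, contrary to their Theorem~2.
\end{enumerate}
\end{example}

\subsection{Varying Populations}

\begin{example}[A sampling term is needed]\label{ex:vary}
In the three cases below $L=V$, so Condition~L holds along with Assumptions~\ref{a1}--\ref{a6}. In each case, the ratio in \eqref{eq:opt} equals $2$ with probability bounded away from zero.
\begin{enumerate}
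\item \emph{Small risk.} Use the absolute loss with $y=0$. Let $x$ equal $1,2,0$ with probabilities $1/n$, $2/n$, $1-3/n$, and let $h_j(x)=\ind\{x=j\}$ for $j=1,2$. Then $R_L(\bw)=(1+w_2)/n$. With probability tending to $e^{-3}$, the sample contains exactly one $1$ and no $2$, which forces $\widehat w_2=1$.
\item \emph{Large $J$.} Use the hinge loss and $J=4^n$. Let $y,s_2,\dots,s_J$ be independent uniform signs, and let $h_j$ be the $j$-th coordinate of $x=(y/2,s_2,\dots,s_J)$. Then $R_L(\bw)=1-w_1/2$. With probability $1-(1-2^{-n})^{J-1}\to1$, some coordinate matches all $n$ labels. Then $\CV(\hw)=0$, which forces $\widehat w_1=0$.
\item \emph{Large $b_\infty$.} Let $y=(1/4,B_1,\dots,B_{4^n})$, where the $B_k$ are independent fair bits. Let $V(y,\cdot)$ interpolate these entries linearly at $0,1,\dots,4^n$ and be constant beyond the endpoints. Take $h_1=0$ and $h_2=4^n$. The least risk is $1/4$, and every prediction in $[1,4^n]$ has risk $1/2$. With probability tending to one, some bit is zero in all $n$ observations. Then $\CV(\hw)=0$, which forces a prediction in $[1,4^n]$.
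\end{enumerate}
\end{example}

\section{Summary}\label{sec:summary}

We have derived the asymptotic optimality of PEARL from the two-point comparison \eqref{eq:two} and the inequalities of Cauchy--Schwarz and Markov. The printed theorem needs a lower bound on the oracle risk and, for varying populations, a condition on the sampling error. It does not need Assumption~\ref{a2}. We have not optimized the dependence on $J$ in Theorem~\ref{thm:opt}(ii). Under stronger tail assumptions, far larger candidate sets can be handled \citep{wan2025}.

\appendix
\section{Proofs of Theoretical Results}\label{app}

\subsection{A Comparison Lemma}

\begin{lemma}\label{lem}
Let $(G_i,\lambda_i)$, $1\le i\le n$, be independent pairs, each consisting of a random function on $\W$ and a nonnegative random variable. Suppose that, for all $\bw,\bu\in\W$,
\[
\E G_i(\bw)=0,\qquad |G_i(\bw)-G_i(\bu)|\le\lambda_i\|\bw-\bu\|_1,\qquad \E\lambda_i^2\le B^2<\infty .
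\]
Then $\E\max_{\bw\in\W}\sum_{i=1}^nG_i(\bw)\le2JB\sqrt n$.
\end{lemma}

\begin{proof}
Let $s_1,\dots,s_n$ be uniform on the $2J$ signed coordinate vectors of $\mathbb R^J$, independent of each other and of all the pairs. Put $\zeta_i=2J\lambda_is_i$, and let $\E_s$ denote the average over $s_i$ alone. Then $\E_s\zeta_i=0$ and $\E_s(\zeta_i^T\bv)_+=\lambda_i\|\bv\|_1$ for all $\bv\in\mathbb R^J$.

Let $A$ be a nonrandom continuous function on $\W$, with maximizer $\bu$. Applying $\E_s$ to \eqref{eq:two} with $\zeta=\zeta_i$ gives, for every $\bw\in\W$,
\[
\E_s\max_{\bv}\{A(\bv)+\zeta_i^T\bv\}\ \ge\ A(\bw)+\lambda_i\|\bw-\bu\|_1\ \ge\ A(\bw)+G_i(\bw)-G_i(\bu).
\]
Maximize over $\bw$ and take expectations, which are finite since $|G_i(\bw)|\le|G_i(\bu)|+2\lambda_i$. As $\E G_i(\bu)=0$,
\[
\E\max_{\bw}\{A(\bw)+G_i(\bw)\}\le\E\max_{\bw}\{A(\bw)+\zeta_i^T\bw\}.
\]
Use this for $i=1,\dots,n$ in turn, conditionally on $A(\bw)=\sum_{k<i}\zeta_k^T\bw+\sum_{k>i}G_k(\bw)$, which is independent of $(G_i,\lambda_i,s_i)$. Since $\|\bw\|_2\le1$ and the $\zeta_i$ are independent and centered,
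\[
\E\max_{\bw}\sum_iG_i(\bw)\le\E\max_{\bw}\sum_i\zeta_i^T\bw\le\E\Big\|\sum_i\zeta_i\Big\|_2\le\Big(\sum_i\E\|\zeta_i\|_2^2\Big)^{1/2}\le2JB\sqrt n.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oracle}}

We may assume $b_t<\infty$. Let $\ell_i$ be the value of $\ell$ at $(x_i,y_i)$, and put
\[
V_i(\bw)=V(y_i,h^*(x_i,\bw)),\qquad I_i=\ind\{\ell_i\le t\},\qquad Q(\bw)=\E\{I_1V_1(\bw)\}.
\]
By Assumption~\ref{a4}, the functions $\CV$ and $n^{-1}\sum_iV_i$ differ everywhere on $\W$ by at most
\[
D=\frac1n\sum_iK(y_i)\max_j\|\widetilde y_{i,[j]}-h_j^*(x_i)\| .
\]
The square of the maximum is at most the sum of the $J$ squares, so Cauchy--Schwarz and Assumption~\ref{a5} give $\E D\le\delta$. Since $V\ge0$ and $\hw$ minimizes $\CV$, every nonrandom $\bw\in\W$ satisfies
\begin{align}\label{eq:basic}
\E\,\frac1n\sum_iI_iV_i(\hw)\le\E\{\CV(\hw)+D\}\le\E\{\CV(\bw)+D\}\le R_V^*(\bw)+2\delta .
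\end{align}

Because the weights sum to one, Assumption~\ref{a4} also gives $|V_i(\bw)-V_i(\bu)|\le\ell_i\|\bw-\bu\|_1$. Lemma~\ref{lem} therefore applies to $G_i=Q-I_iV_i$, with $\lambda_i=I_i\ell_i+\E(I_i\ell_i)$ and $B=2b_t$. Adding its bound, divided by $n$, to \eqref{eq:basic} and taking the infimum over $\bw$ yields
\[
\E Q(\hw)\le\xi_V+2\delta+4Jb_t/\sqrt n .
\]
Finally, Cauchy--Schwarz and Assumption~\ref{a3} give, for every $\bw\in\W$,
\[
Q(\bw)=(1-p_t)R_V^*(\bw)+\cov\{I_1,V_1(\bw)\}\ge(1-p_t)R_V^*(\bw)-\sqrt{c_3p_t}.
\]
The last two displays prove \eqref{eq:oracle}.\qed

\subsection{Proof of Theorem~\ref{thm:opt}}

Put $X=R_V^*(\hw)-\xi_V+\delta>0$. Assumptions~\ref{a4} and \ref{a5} give, for every $\bw\in\W$,
\begin{align}\label{eq:close}
|R_V(\bw)-R_V^*(\bw)|\le\sum_jw_j\,\E\{K(y)\|\widehat h_j(x)-h_j^*(x)\|\}\le c_4c_5\alpha\le\delta .
\end{align}
As $R_V^*(\bw^*)\ge\xi_V$, it follows that $R_V(\hw)-R_V^*(\bw^*)\le X$. By Assumption~\ref{a1},
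\begin{align}\label{eq:transfer}
R_L(\hw)\le\xi_L+c_1X^\mu\quad\text{whenever }X\le\epsilon_0 .
\end{align}

In case (i), $J$ and $\xi_V$ are finite constants, so Assumption~\ref{a6} gives $\delta\to0$. Take $t=n^{1/4}$ in \eqref{eq:oracle}. Then $b_t\le n^{1/4}$, and $p_t\to0$ because $\ell$ is almost surely finite and has a fixed law. Hence $\E X\to0$. In case (ii), take $t=\infty$ to get $\E X=O(r)$. Markov's inequality and \eqref{eq:transfer} now give the two upper bounds on $R_L(\hw)$.

Under the remaining hypotheses of either case, $X^\mu/\xi_L\xrightarrow{p}0$. With probability tending to one, \eqref{eq:transfer} and Condition~L then give
\[
1\le\frac{R_L(\hw)}{\inf_{\bw\in\W}R_L(\bw)}\le\frac{1+c_1X^\mu/\xi_L}{1-o(1)},
\]
which proves \eqref{eq:opt}.\qed

\subsection{Proof of Proposition~\ref{prop:L}}

In case (a), suppose that Condition~L fails. Along a sequence of sample sizes, indexed by $k$, there are then nonrandom weights $\bw_k$ with $R_L(\bw_k)\le c$, for a constant $c<\xi_L$. Pass to a subsequence on which $\bw_k\to\bw\in\W$, and use the same test point $(x,y)$ for all $k$. By Assumption~\ref{a5}, $\widehat h(x,\bw_k)\to h^*(x,\bw)$ in probability, and hence almost surely along a further subsequence. Lower semicontinuity and Fatou's lemma give $R_L^*(\bw)\le c$, contradicting the definition of $\xi_L$.

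In case (b), conditioning on the training data gives $R_L(\bw)\ge\xi_L$ for all $\bw$. In case (c), apply \eqref{eq:close} with $L$ in place of $V$.\qed

\subsection{Proof of Theorem~\ref{thm:weight}}

Since $\mathcal D$ is nonempty, $\xi_V\le\E V(y,m(x))$. Also $h^*(x,\bw)-m(x)=\sum_{j\notin\mathcal D}w_j\{h_j^*(x)-m(x)\}$ almost surely, so rescaling the weights outside $\mathcal D$ gives $d(\hw)\ge\eta(1-\widehat\tau)^2$. By \eqref{eq:curv},
\[
c_6\eta\,\E(1-\widehat\tau)^2\le\E R_V^*(\hw)-\xi_V .
\]
The right side tends to zero by \eqref{eq:oracle} with $t=n^{1/4}$.\qed

\end{document}
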